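# Bridging Interaction and Sandwich Approximation for Locally Private Query Release and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy allows an analyst to study a population without collecting raw records. For one-round protocols, the number of users needed to release a class of linear queries, or to learn it agnostically, is governed by the approximate $\gamma_2$ norm of the class. This paper identifies the quantity that takes its place when interaction is allowed: the $\gamma_2$ norm of upper and lower approximations that are close on average, under the worst distribution. This *sandwich norm* characterizes both tasks for every finite class, up to a metric entropy factor and a constant change in accuracy. At constant accuracy, the factor is $O(\log|\mathcal F|\log|\mathcal X|)$ for a class $\mathcal F$ on a domain $\mathcal X$. We then show that interaction can save exponentially many users for both tasks. For halfplanes on an $N\times N$ grid, $O(\log N)$ users suffice with interaction, whereas the cost with a fixed number $r$ of rounds is $N^{\Theta(1/r)}$.

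## 1. Introduction

Learning systems increasingly rely on records that their owners are unwilling to hand over. Under local differential privacy (LDP), each user randomizes their own record, and no trusted curator is required [20]. This protection has a large statistical cost. Interaction can reduce the cost, but every further round requires the system to contact users again. A designer therefore needs to know how many users a task requires, and how many can be saved by adapting the questions.

Two basic tasks are estimating the means of a class of functions, called *query release*, and finding a classifier that competes with the best one in a class, called *agnostic learning*. Edmonds, Nikolov and Ullman [11] and Edmonds, Nikolov and Pitassi [10] characterized their one-round sample complexity by the approximate $\gamma_2$ norm. Their results leave two questions open: (i) which property of the class governs interactive protocols, and (ii) whether interaction can give exponential savings. The second question is particularly natural for query release, where all the quantities to be estimated are fixed in advance.

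We answer both questions. Our contributions are as follows.

- **First**, we characterize interactive query release by the sandwich norm (Theorem 4.1). The lower bound allows unrestricted interaction, while the upper bound uses one bit from each user.
- **Second**, we show that the same norm characterizes agnostic learning, whether proper or improper (Theorem 4.2). In particular, the existence of a learner implies the existence of a release protocol of comparable cost.
- **Third**, we prove an exponential separation for halfplanes (Theorem 5.2). For this class, $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient for a polylogarithmic number of users.

Together, these results describe what interaction provides. A one-round protocol needs a single approximation of the class that works everywhere. An interactive protocol may use a different approximation for each candidate distribution, provided that the approximation certifies its own error.

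Section 2 reviews earlier work and Section 3 specifies the model. Section 4 states the characterization, Section 5 treats halfplanes, and Section 6 concludes. All proofs are in the appendices. Table 1 collects the notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\mathcal X$, $\mathcal F\subseteq[-1,1]^{\mathcal X}$ | finite domain, finite nonempty class |
| $n$, $r$ | numbers of users and rounds |
| $\varepsilon,\alpha\in(0,1]$ | privacy and accuracy parameters |
| $Pf$ | $\sum_xP(x)f(x)$, also for signed $P$ and vector-valued $f$ |
| $\lVert P-Q\rVert_{\mathcal F}$ | $\max_{f\in\mathcal F}\lvert Pf-Qf\rvert$ |
| $\Pi_P$ | law of the transcript when records are drawn from $P$ |
| $\Gamma(\mathcal F,\alpha)$, $H(\mathcal F,\alpha)$ | sandwich norm, metric entropy |
| TV, KL, $\log$ | total variation, relative entropy, natural logarithm |
| $c,C$ | positive absolute constants, which may change between uses |

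## 2. Related Work

### 2.1 Complexity Measurements for Local Privacy

Kasiviswanathan et al. [20] related local protocols to statistical query algorithms. Feldman [12] characterized the latter, up to polynomial factors, by a statistical dimension. Duchi, Jordan and Wainwright [7] developed information bounds for sequential protocols. Duchi and Rogers [8] and Joseph et al. [18] obtained bounds under full interaction, and we use the same factorization of transcript likelihoods.

Chen and Rakhlin [4] bound the complexity of general sequential private problems through a decision-estimation coefficient. Our upper bound follows a principle from that line of work: for a convex model, one pays for the number of decisions rather than the number of distributions [13]. We implement it with the information argument of Russo and Van Roy [23] and a minimax step, as in Lattimore and Szepesvári [21]. Our contribution is to express the resulting complexity as an approximation property of the class, and to match it against fully interactive protocols and improper learners.

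### 2.2 Relation between Distinct Interaction Models

Exponential gains from interaction are known when the data satisfy a promise, such as realizability [5, 20]. Full interaction can also be exponentially stronger than sequential interaction [19]. Query release and distribution-free agnostic learning allow no such promise.

The strongest earlier separation that we know for agnostic learning follows from the algorithm of Diakonikolas, Kane and Ren [6] for disjunctions, combined with the one-round characterization. That gap is quasi-polynomial. Table 2 compares it with ours.

**Table 2: Separations for agnostic learning at constant $\alpha$ and $\varepsilon$**

| Reference | Class | Interactive users | One-round users |
|---|---|---|---|
| [6] with [10, 11] | disjunctions on $d$ bits | $2^{\widetilde O(d^{1/3})}$ | $2^{\widetilde\Omega(d^{1/2})}$ |
| This work | halfplanes on $d$-bit points | $O(d)$ | $2^{\Omega(d)}$ |

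### 2.3 Intersections of Sandwich Approximation and Learning

The duality between sandwiching and indistinguishability appears in Bazzi's work on bounded independence [2]. Gollakota, Klivans and Kothari use it for testable learning [14]. Those works use polynomial features and a specified distribution. Here the features are optimized, and the distribution is the worst one.

Small families of brackets for halfspaces are due to Braverman et al. [3] and Dutta, Ghosh and Moran [9]. Our bounded-round protocol combines them with multiplicative weights [15], taking large steps to save rounds as in [1].

Hatami, Hosseini and Lovett [16] showed that matrices of sign-rank three can have exponentially small discrepancy. This phenomenon underlies the one-round case of our halfplane lower bound. We give a direct argument that applies to every number of rounds.

## 3. Privacy Protection and Analysis Framework

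### 3.1 Privacy Protection Model

**User's Knowledge.** Each of $n$ users holds a record from a finite set $\mathcal Z$. The records are independent draws from an unknown distribution. Every user sees the public coins and all earlier messages.

**User's Capability.** A protocol has finitely many rounds. In each round, selected users simultaneously publish messages from finite alphabets. The law of a message depends on its sender's record and the public history. This covers users with private memory, who can sample from the corresponding conditional law.

**User's Objective.** Every protocol in this paper is $\varepsilon$-LDP: for each value of the public coins, changing one record changes the probability of any transcript by a factor of at most $e^\varepsilon$.

### 3.2 Analysis Model

**Analyst's Knowledge.** The analyst knows $\mathcal F$. Its output is a function of the transcript, which includes the public coins.

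**Analyst's Capability.** A general protocol is *fully interactive*. It is *sequential* if each user speaks at most once. An *$r$-round* protocol has at most $r$ rounds, and a user may speak in all of them.

**Analyst's Objective.** We consider two tasks. Each must succeed with probability at least $2/3$ for every record distribution.

- *Release with accuracy $\alpha$.* Records follow a distribution $P$ on $\mathcal X$. The analyst outputs $(a_f)_{f\in\mathcal F}$ with $\max_f|a_f-Pf|\le\alpha$.
- *Learning with accuracy $\alpha$.* Here $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, and records follow a distribution $D$ on $\mathcal X\times\{\pm1\}$. The analyst outputs any $h:\mathcal X\to\{\pm1\}$ with $\Pr_D[h(x)\ne y]\le\min_{f\in\mathcal F}\Pr_D[f(x)\ne y]+\alpha$. The learner is *proper* if $h\in\mathcal F$.

**Analyst's Method.** Our protocols use randomized response. Given $q:\mathcal Z\to\{\pm1\}$, a user with record $z$ sends a sign with mean $\eta q(z)$, where $\eta=\tanh(\varepsilon/2)\ge\varepsilon/3$. This message is $\varepsilon$-LDP.

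## 4. Connecting Sandwich Approximation and Sample Complexity

### 4.1 Measurements for a Function Class

A *feature map* is a map $\phi$ from the domain into the unit ball of a real Hilbert space. Since the domain is finite, the space may be taken to have finite dimension.

**Definition 4.1 (Sandwich Norm).** For a distribution $\mu$ on $\mathcal X$, let $\Gamma(\mathcal F,\alpha;\mu)$ be the infimum of the numbers $\gamma$ with the following property. There are a feature map $\phi$ and functions $\ell_f,u_f$ for $f\in\mathcal F$, each of the form $b+\langle w,\phi(\cdot)\rangle$ with $b\in\mathbb R$ and $\|w\|\le\gamma$, such that
$$\ell_f(x)\le f(x)\le u_f(x)\ \text{ for all }x\in\mathcal X,\qquad \mu(u_f-\ell_f)\le\alpha .$$
Set $\Gamma(\mathcal F,\alpha)=\sup_\mu\Gamma(\mathcal F,\alpha;\mu)$.

For comparison, the approximate norm $\gamma_2(\mathcal F,\alpha)$ asks for one feature map such that every $f$ is uniformly within $\alpha$ of some $\langle w,\phi\rangle$. Adding $\pm\alpha$ to these approximations gives $\Gamma(\mathcal F,2\alpha)\le\gamma_2(\mathcal F,\alpha)$.

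**Definition 4.2 (Metric Entropy).** $H(\mathcal F,\alpha)$ is the logarithm of the largest number of distributions on $\mathcal X$ that are pairwise more than $\alpha$ apart in $\|\cdot\|_{\mathcal F}$.

By Hoeffding's inequality, every distribution is within $\alpha/2$ of the empirical distribution of a sequence of $O(\log(2|\mathcal F|)/\alpha^2)$ points. Counting these sequences gives
$$H(\mathcal F,\alpha)\le C\alpha^{-2}\log(2|\mathcal F|)\log|\mathcal X|.\tag{1}$$
For a Boolean class of VC dimension $v\ge1$, $O(v/\alpha^2)$ points suffice [22]. In that case $v$ may replace $\log(2|\mathcal F|)$ in (1).

### 4.2 Sample Complexity of Query Release

**Theorem 4.1 (Characterization of Interactive Release).** For every class $\mathcal F$:

(a) Every fully interactive protocol that releases $\mathcal F$ with accuracy $\alpha$ has
$$n\ge\max\left\{\frac{\Gamma(\mathcal F,6\alpha)^2}{162\,\alpha^2\varepsilon^2},\ \frac{H(\mathcal F,2\alpha)-2}{6\varepsilon^2}\right\}.$$

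(b) Some sequential protocol with one bit per user releases $\mathcal F$ with accuracy $\alpha$ and success probability at least $19/20$, using
$$n\le1+C\,\frac{\Gamma(\mathcal F,\alpha/5)^2\,H(\mathcal F,\alpha/5)}{\alpha^2\varepsilon^2}.$$

Up to constants, including those in the accuracy, the optimal value of $\varepsilon^2n$ lies between the maximum and the product of $\Gamma^2/\alpha^2$ and $H$. It follows that full interaction improves on sequential interaction by at most the entropy factor for this task.

### 4.3 Sample Complexity of Agnostic Learning

**Theorem 4.2 (Characterization of Interactive Learning).** For every $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$:

(a) Every fully interactive learner with accuracy $\alpha$, proper or not, has
$$n\ge\frac{\Gamma(\mathcal F,16\alpha)^2-36}{864\,\alpha^2\varepsilon^2}.$$

(b) Some sequential proper learner with accuracy $\alpha$ uses
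$$n\le C\,\frac{1+\Gamma(\mathcal F,\alpha/15)^2\,H(\mathcal F,\alpha/15)}{\alpha^2\varepsilon^2}.$$

Combining Theorem 4.2(a) with Theorem 4.1(b) gives a converse to the usual reduction from learning to release.

**Corollary 4.3 (Learning Implies Release).** If $n$ users suffice to learn $\mathcal F$ with accuracy $\alpha/80$, then $1+C\,H(\mathcal F,\alpha/5)\,(n+\alpha^{-2}\varepsilon^{-2})$ users suffice to release $\mathcal F$ with accuracy $\alpha$.

For example, for each fixed accuracy, disjunctions on $d$ bits can be learned agnostically with $2^{\widetilde O(d^{1/3})}$ statistical queries of tolerance $2^{-\widetilde O(d^{1/3})}$ [6]. Each query can be answered by a fresh group of users. By Corollary 4.3 and (1), the probabilities of all conjunctions, that is, all marginals, can then be released with constant accuracy by $2^{\widetilde O(d^{1/3})}/\varepsilon^2$ users.

## 5. Theoretical Relationship between Rounds and Sample Complexity

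Let $\mathcal H_N$ be the class of halfplanes, viewed as $\pm1$-valued functions on $\{1,\dots,N\}^2$, where $N\ge2$. The following lemma is a weak planar form of the results of [3, 9]. We include its proof for completeness.

**Lemma 5.1 (Brackets for Halfplanes).** For every distribution $\mu$ on the grid and every $\delta\in(0,1/2]$, there are at most $C\delta^{-7}$ pairs $(\ell,u)$ of $\pm1$-valued functions with the following properties. Each pair has $\ell\le u$ and $\mu\{\ell\ne u\}\le\delta$. Every $f\in\mathcal H_N$ satisfies $\ell\le f\le u$ for some pair.

The lemma bounds the sandwich norm of halfplanes independently of $N$. The next theorem shows that a protocol needs many rounds to benefit from this.

**Theorem 5.2 (Rounds versus Users for Halfplanes).** Let $\alpha\le1/12$. The following hold both for releasing and for learning $\mathcal H_N$ with accuracy $\alpha$.

(a) Some sequential protocol uses at most $C\alpha^{-11}\varepsilon^{-2}\log N$ users.

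(b) For every $r\ge1$, some sequential $r$-round protocol uses at most $C_\alpha\,r^2\varepsilon^{-2}N^{240/(\alpha r)}$ users, where $C_\alpha$ depends only on $\alpha$.

(c) If $N\ge2\cdot864^{4r+6}$, every $r$-round protocol uses at least
$$\frac{c\,N^{1/(4r+6)}}{r\,\varepsilon^2}$$
users. For learning, this holds even with realizable data, improper hypotheses and accuracy $1/4$.

Fix $\alpha$ and $\varepsilon$. One round requires $\Omega(N^{1/10})$ users, while $O(\log N)$ suffice with interaction. Thus the approximate $\gamma_2$ norm can overestimate the interactive cost exponentially. Parts (b) and (c) also show that $(\log N)^{O(1)}$ users suffice exactly when $r=\Omega(\log N/\log\log N)$.

## 6. Conclusions

We characterized interactive locally private query release and agnostic learning by one approximation quantity, the sandwich norm. We also showed that interaction saves exponentially many users for halfplanes, and determined how many rounds are needed to reach a polylogarithmic cost.

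The general bounds differ by the entropy factor. This factor cannot simply be dropped for release, because $H$ is itself a lower bound. We do not know whether the $\alpha^{-2}$ that it contributes through (1) can be avoided. The general protocol comes from a minimax argument and need not be computationally efficient. Efficient protocols, and a characterization for each fixed number of rounds, remain open.

## References

1. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS 2019.
2. L. Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput., 2009.
3. M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. COLT 2021.
4. F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. 2025.
5. A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.
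6. I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT 2025.
7. J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
8. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
9. K. Dutta, A. Ghosh, S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. ITCS 2022.
10. A. Edmonds, A. Nikolov, T. Pitassi. On learning and refutation in noninteractive local differential privacy. NeurIPS 2022.
11. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
12. V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
13. D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.
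14. A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
15. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
16. H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. CCC 2020.
17. D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.
18. M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
19. M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.
20. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
21. T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT 2019.
22. Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.
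23. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

## Appendix A. Relationship between Protocols, Features and Sandwiches

We first extract a feature map from an arbitrary protocol.

**Lemma A.1.** For every protocol with $n\ge1$ users and every distribution $Q$ on $\mathcal Z$, there is a feature map $\phi$ on $\mathcal Z$ with $Q\phi=0$ such that, for all $P$,
$$\mathrm{KL}(\Pi_Q\|\Pi_P)\le4n\varepsilon^2\|(P-Q)\phi\|^2,\qquad \mathrm{TV}(\Pi_Q,\Pi_P)\le\varepsilon\sqrt{2n}\,\|(P-Q)\phi\|.$$
In particular, $\mathrm{KL}(\Pi_Q\|\Pi_P)\le4n\varepsilon^2$.

*Proof.* Given the coins, the probability of a transcript $t$ on records $z_1,\dots,z_n$ is $\prod_iL_i(t,z_i)$, where $L_i$ is the product of the probabilities of user $i$'s messages. By privacy, all inputs have the same possible transcripts. For these transcripts, $L_i(t,z)\le e^\varepsilon L_i(t,z')$ for all $z,z'$. Hence
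$$g_i(t,z)=\frac{L_i(t,z)}{QL_i(t,\cdot)}\in[e^{-\varepsilon},e^\varepsilon],\qquad \frac{d\Pi_P}{d\Pi_Q}(t)=\prod_iPg_i(t,\cdot).$$

For fixed $z$, the function $g_i(\cdot,z)$ is the density, relative to $\Pi_Q$, of the transcript when user $i$ holds $z$ and the other records follow $Q$. Therefore $\mathbb E_{\Pi_Q}Pg_i=1$. Since $-\log s\le1-s+(s-1)^2$ for $s\ge1/e$,
$$\mathrm{KL}(\Pi_Q\|\Pi_P)=-\sum_i\mathbb E_{\Pi_Q}\log Pg_i\le\sum_i\mathbb E_{\Pi_Q}(Pg_i-1)^2 .$$

Define $\phi(z)=(g_i(\cdot,z)-1)_{i\le n}/(2\varepsilon\sqrt n)\in L^2(\Pi_Q)^n$. We have $\|\phi(z)\|\le1$ because $|g_i-1|\le2\varepsilon$, and $Q\phi=0$ because $Qg_i=1$. This proves the bound on KL. Pinsker's inequality gives the bound on TV. ∎

Next we turn features that detect departures from $\mu$ into sandwiches.

**Lemma A.2.** Let $\phi$ be a feature map on $\mathcal X$ and let $\beta,\tau>0$. Suppose that every distribution $P$ with $\|P-\mu\|_{\mathcal F}\ge\beta$ satisfies $\|(P-\mu)\phi\|\ge\tau$. Then $\Gamma(\mathcal F,2\beta;\mu)\le\beta/\tau$.

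*Proof.* If $s=\|P-\mu\|_{\mathcal F}>\beta$, apply the hypothesis to the distribution $\mu+(\beta/s)(P-\mu)$. This gives $s\le(\beta/\tau)\|(P-\mu)\phi\|$. Thus, for every $f\in\mathcal F$,
$$\max_P\ \min_{\|w\|\le\beta/\tau}\big[(P-\mu)f-\langle w,(P-\mu)\phi\rangle\big]\le\beta .$$
The expression is affine in each variable, and both variables range over compact convex sets. By the minimax theorem, a single $w$ achieves the bound for all $P$. Taking point masses gives
$$f(x)\le u_f(x):=\mu f+\beta+\langle w,\phi(x)-\mu\phi\rangle\quad\text{for all }x,$$
and $\mu u_f=\mu f+\beta$. The same argument for $-f$ gives $\ell_f\le f$ with $\mu\ell_f=\mu f-\beta$. ∎

The last tool is the little Grothendieck inequality, which we include with its standard proof.

**Lemma A.3.** Let $\phi$ be a feature map, and let $\Delta$ be a random signed measure on $\mathcal X$ taking finitely many values. Some $q:\mathcal X\to\{\pm1\}$ satisfies $\mathbb E(\Delta q)^2\ge\frac2\pi\,\mathbb E\|\Delta\phi\|^2$.

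*Proof.* Let $G$ be a standard Gaussian vector and put $q_G(x)=\|\phi(x)\|\operatorname{sign}\langle G,\phi(x)\rangle$. Then $\mathbb E[G\,q_G(x)]=\sqrt{2/\pi}\,\phi(x)$. For fixed $\Delta$, Bessel's inequality gives
$$\mathbb E_G(\Delta q_G)^2\ge\big\|\mathbb E_G[G\cdot\Delta q_G]\big\|^2=\tfrac2\pi\|\Delta\phi\|^2 .$$
Averaging over $\Delta$ shows that some $q\in[-1,1]^{\mathcal X}$ satisfies the claim. The convex function $q\mapsto\mathbb E(\Delta q)^2$ attains its maximum over this cube at a vertex. ∎

## Appendix B. Analysis for Theorem 4.1

*Proof of (a).* Fix $\mu$, and take $\phi$ from Lemma A.1 with $Q=\mu$. If $\|P-\mu\|_{\mathcal F}\ge3\alpha$, no output is accurate for both $P$ and $\mu$. Hence $\mathrm{TV}(\Pi_\mu,\Pi_P)\ge1/3$, and so $\|(P-\mu)\phi\|\ge1/(3\varepsilon\sqrt{2n})$. Lemma A.2 gives
$$\Gamma(\mathcal F,6\alpha;\mu)\le9\alpha\varepsilon\sqrt{2n}.$$
Taking the supremum over $\mu$ proves the first bound.

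For the second bound, let $V$ index a uniformly random member of a largest family of distributions that are pairwise more than $2\alpha$ apart. An accurate output identifies $V$. Writing $T$ for the transcript, Fano's inequality and Lemma A.1 give
$$\tfrac23H(\mathcal F,2\alpha)-\log2\le I(V;T)\le\max_{P,Q}\mathrm{KL}(\Pi_Q\|\Pi_P)\le4n\varepsilon^2 .\qquad∎$$

*Proof of (b).* Put $\beta=\alpha/5$ and $H=H(\mathcal F,\beta)$. Let $n$ be the least integer exceeding $20\pi\,\Gamma(\mathcal F,\beta)^2H/(\eta\beta)^2$. Choose $\gamma>\Gamma(\mathcal F,\beta)$ with $n\ge20\pi\gamma^2H/(\eta\beta)^2$.

For each $\mu$, let $\phi_\mu$ be a feature map witnessing Definition 4.1 with norm $\gamma$ and gap $\beta$. For any distribution $P'$,
$$(P'-\mu)\ell_f-\beta\le(P'-\mu)f\le(P'-\mu)u_f+\beta .$$
Consequently,
$$\|P'-\mu\|_{\mathcal F}\le\beta+\gamma\|(P'-\mu)\phi_\mu\|.\tag{2}$$
Let $\mathcal N$ be a largest family of distributions that are pairwise more than $\beta$ apart. Then $\log|\mathcal N|=H$, and every distribution is within $\beta$ of a member of $\mathcal N$.

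*Step 1: a protocol for a known prior.* Suppose that $P$ is drawn from a finitely supported prior. Let $V=V(P)\in\mathcal N$ be within $\beta$ of $P$. Let $T_t$ denote the first $t$ messages, and set
$$\mu_t=\mathbb E[P\mid T_t],\qquad \nu_t=\mathbb E[P\mid T_t,V],\qquad Z_t=\|(\nu_t-\mu_t)\phi_{\mu_t}\|.$$
Balls are convex, so $\|\nu_t-V\|_{\mathcal F}\le\beta$. Together with (2), this gives
$$\|P-\mu_t\|_{\mathcal F}\le3\beta+\gamma Z_t.\tag{3}$$

Given $T_t$, apply Lemma A.3 to $\phi_{\mu_t}$ and the conditional law of $\nu_t-\mu_t$. Let user $t+1$ answer the resulting query $q_t$ by randomized response. The reply $Y_{t+1}$ has mean $\eta\,\nu_tq_t$ given $(T_t,V)$, and mean $\eta\,\mu_tq_t$ given $T_t$. By Pinsker's inequality,
$$I(V;Y_{t+1}\mid T_t)\ge\frac{\eta^2}2\,\mathbb E\big((\nu_t-\mu_t)q_t\big)^2\ge\frac{\eta^2}\pi\,\mathbb EZ_t^2 .$$
The left sides sum over $0\le t<n$ to $I(V;T_n)\le H$. Hence some fixed $t$ has $\mathbb EZ_t^2\le\pi H/(n\eta^2)$. For this $t$, Markov's inequality gives $\Pr[\gamma Z_t>\beta]\le1/20$.

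Output the query values of a member of $\mathcal N$ within $\beta$ of $\mu_t$. By (3), the error is at most $5\beta=\alpha$ with probability at least $19/20$.

*Step 2: removing the prior.* There are finitely many deterministic strategies that ask $n$ adaptive $\pm1$-valued queries and output a member of $\mathcal N$. By Step 1 and the minimax theorem, for every finite set of distributions, some mixture of these strategies fails with probability at most $1/20$ on each distribution in the set.

Each distribution imposes a closed condition on the compact simplex of mixtures. Therefore one mixture works for all distributions. The protocol draws its strategy from this mixture with public coins. Each user sends one randomized response, so the protocol is $\varepsilon$-LDP. ∎

## Appendix C. Analysis for Theorem 4.2

*Proof of (a).* Fix $\mu$, and let $Q$ be $\mu$ with an independent uniform label. For a distribution $P$ and a sign $\sigma$, define
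$$D_P^\sigma=\tfrac12\,P\otimes\delta_\sigma+\tfrac12\,\mu\otimes\delta_{-\sigma}.$$
Under $D_P^\sigma$, any classifier $h$ has error $\frac12-\frac\sigma4(P-\mu)h$.

Let $\psi$ be the feature map of Lemma A.1 for the learner and $Q$. Let $\chi(x)\in L^2(\Pi_Q)$ be the value at $x$ of the learner's output, viewed as a function of the transcript. Then
$$\phi(x)=\tfrac1{\sqrt3}\big(\psi(x,1),\ \psi(x,-1),\ \chi(x)\big)$$
is a feature map on $\mathcal X$.

Suppose that $\|P-\mu\|_{\mathcal F}\ge8\alpha$, and choose $\sigma$ and $f$ with $\sigma(P-\mu)f\ge8\alpha$. On data from $D_P^\sigma$, the output satisfies $\sigma(P-\mu)h\ge4\alpha$ with probability at least $2/3$. There are two cases.

*Case 1:* $\mathrm{TV}(\Pi_Q,\Pi_{D_P^\sigma})\ge1/3$. Since $(D_P^\sigma-Q)\psi=\frac12(P-\mu)\psi(\cdot,\sigma)$, Lemma A.1 gives $\|(P-\mu)\phi\|\ge2/(3\varepsilon\sqrt{6n})$.

*Case 2:* the total variation is less than $1/3$. Then $|(P-\mu)h|\ge4\alpha$ with probability at least $1/3$ under $\Pi_Q$. Thus $\|(P-\mu)\chi\|\ge4\alpha/\sqrt3$, and $\|(P-\mu)\phi\|\ge4\alpha/3$.

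Lemma A.2 with $\beta=8\alpha$ now gives $\Gamma(\mathcal F,16\alpha;\mu)\le\max\{12\alpha\varepsilon\sqrt{6n},\,6\}$. Square this inequality and take the supremum over $\mu$. ∎

Part (b) follows from Theorem 4.1(b) and the following standard reduction.

**Lemma C.1.** Suppose that $n$ users suffice to release a Boolean class with accuracy $\alpha/3$ and success probability $19/20$. Then $2n+C/(\alpha\varepsilon)^2$ users suffice to learn it properly with accuracy $\alpha$. The reduction preserves sequentiality and the number of rounds.

*Proof.* Fix $x_0\in\mathcal X$. For each sign $\sigma$, let $P_\sigma$ be the law of the point that equals $x$ if $y=\sigma$ and equals $x_0$ otherwise. Then
$$\mathbb E[yf(x)]=P_{1}f-P_{-1}f+f(x_0)\,\mathbb E[y].$$
Use three disjoint groups of users in parallel. Two groups release the class for $P_1$ and $P_{-1}$. The third estimates $\mathbb E[y]$ within $\alpha/3$ by randomized response, with failure probability at most $1/20$.

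With probability at least $17/20$, all correlations are estimated within $\alpha$, and hence all errors within $\alpha/2$. Output the member of the class with the smallest estimated error. ∎

## Appendix D. Analysis for Theorem 5.2

### D.1 Proof of Lemma 5.1

Write $\tilde x=(x,1)\in\mathbb R^3$. Each halfplane has a nonzero vector $v$ such that $f(x)=1$ exactly when $\langle v,\tilde x\rangle\ge0$. For a set $U$ of at most three vectors, define
$$G_U=\{x:\ \langle w,\tilde x\rangle>0>\langle w',\tilde x\rangle\text{ for some }w,w'\in U\}.$$
These sets are Boolean combinations of at most six halfplanes, so their VC dimension is bounded. By the net theorem [17], some set $S$ of $O(\delta^{-1}\log(1/\delta))$ points meets every $G_U$ with $\mu(G_U)>\delta$. Let $S'$ consist of the vectors $\tilde x$ for $x\in S$ and the three coordinate vectors.

Given $v$, choose signs $\sigma_s$ with $\sigma_s\langle v,s\rangle\ge0$ for all $s\in S'$. The cone
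$$\{w:\ \sigma_s\langle w,s\rangle\ge0\text{ for all }s\in S'\}$$
is pointed and contains $v$. By Carathéodory's theorem, $v$ is a combination, with positive coefficients, of a set $U$ of at most three unit vectors on its extreme rays. Since $U$ lies in the cone, $G_U$ misses $S$. Thus $\mu(G_U)\le\delta$.

Outside $G_U$, we have $f(x)=1$ exactly when $\langle w,\tilde x\rangle\ge0$ for all $w\in U$. Set $\ell=u=f$ there, and set $\ell=-1$ and $u=1$ on $G_U$. This pair depends only on $U$.

Every extreme ray is orthogonal to two independent vectors of $S'$. So at most $|S'|^2$ rays occur over all choices of $v$, and there are at most $|S'|^6\le C\delta^{-7}$ pairs. ∎

### D.2 Upper Bounds

*Proof of (a).* Apply Lemma 5.1 with $\delta=\beta/2$, obtaining $M$ pairs. Use their $2M$ functions, divided by $\sqrt{2M}$, as the coordinates of a feature map. This gives $\Gamma(\mathcal H_N,\beta)^2\le C\beta^{-7}$.

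Halfplanes have VC dimension at most three, so $H(\mathcal H_N,\beta)\le C\beta^{-2}\log N$. Theorems 4.1(b) and 4.2(b) complete the proof. ∎

*Proof of (b).* We give a release protocol. Put $\beta=\alpha/5$ and $\delta=(eN^{2/r})^{-1/\beta}$, and let $\mu_1$ be uniform on the grid. Round $t$ proceeds as follows.

1. Take the pairs of Lemma 5.1 for $\mu_t$ and $\delta$. There are at most $M=C\delta^{-7}$ of them.
2. For each pair, obtain estimates $\hat\ell$ and $\hat u$ of $P\ell$ and $Pu$. Each estimate uses randomized response from $C\log(2rM)/(\beta\varepsilon)^2$ fresh users.
3. If $\hat u-\hat\ell\le4\beta$ for all pairs, answer each halfplane by the value $\hat\ell$ of its pair, and stop.
4. Otherwise choose a pair that violates this condition, and let $G=\{\ell\ne u\}$. Multiply $\mu_t$ by $1/\delta$ on $G$ and normalize to obtain $\mu_{t+1}$.

By Hoeffding's inequality, all estimates in the first $r$ rounds are within $\beta$ with probability at least $19/20$. Assume this event. If the protocol stops, each answer has error at most $5\beta=\alpha$.

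At an update, $2P(G)=P(u-\ell)>2\beta$. The normalizing constant is at most $2$, because $\mu_t(G)\le\delta$. Hence
$$\mathrm{KL}(P\|\mu_t)-\mathrm{KL}(P\|\mu_{t+1})\ge\beta\log(1/\delta)-\log2>\frac{2\log N}r .$$
Since $\mathrm{KL}(P\|\mu_1)\le2\log N$, there are fewer than $r$ updates. We may therefore terminate the protocol after $r$ rounds.

The number of users is at most
$$Cr^2\delta^{-8}/(\beta\varepsilon)^2\le C_\alpha r^2\varepsilon^{-2}N^{80/(\alpha r)}.$$
Lemma C.1 gives the bound for learning. ∎

### D.3 Lower Bound

We place the examples near a random line and show that each round reveals only a few more digits of its coefficients.

Let $K=\lfloor(N/2)^{1/(4r+6)}\rfloor\ge864$, and write $[m]=\{0,\dots,m-1\}$. For $0\le j\le r+1$, put
$$A_j=K^{4(r+1-j)},\qquad B_j=K^2A_j,\qquad W_j=K^3A_j .$$
Draw $a\in[A_0]$ and $b\in[B_0]$ independently and uniformly. Define
$$a_j=A_j\lfloor a/A_j\rfloor,\qquad b_j=B_j\lfloor b/B_j\rfloor,\qquad \theta_j=(a_j,b_j).$$
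Then $\theta_j$ determines $\theta_0,\dots,\theta_{j-1}$. Given $\theta_j$, the pair $(a,b)$ is uniform on $(a_j+[A_j])\times(b_j+[B_j])$.

Let $x\in[K]$, $y\in\{\pm1\}$, $s\in\{1,\dots,K^2\}$ and $w\in[W_j]$ be independent and uniform. We use the following distributions of labelled points:

- $D$ is the law of $((x,\,ax+b+ys),\,y)$. Its labels are given by a halfplane.
- For $1\le j\le r+1$, $R_j$ is the law of $((x,\,a_jx+b_j+w),\,y)$. It depends only on $\theta_j$, and its label is independent of its point.

All second coordinates lie in a fixed interval of $2B_0\le N$ integers. After a translation, all these distributions are therefore supported on the grid. We extend functions on the grid by zero to $\mathbb Z^2$.

**Lemma D.1.** For $1\le j\le r+1$, every value of $\theta_{j-1}$, and every fixed $q:\mathbb Z^2\times\{\pm1\}\to[-1,1]$,
$$\mathbb E\big[(Dq-R_jq)^2\mid\theta_{j-1}\big]\le72/K .$$

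*Proof.* Condition on $\theta_{j-1}$ throughout. Define $R'$ as $R_j$, but with $(a,b)$ in place of $(a_j,b_j)$. This shifts the second coordinate by at most $2B_j$. Hence $\mathrm{TV}(R',R_j)\le2B_j/W_j=2/K$, and $|R'q-R_jq|\le4/K$.

We have $Dq-R'q=\mathbb E_x\,g_x(ax+b)$, where
$$g_x(u)=\mathbb E_{y,s}\,q((x,u+ys),y)-\mathbb E_{y,w}\,q((x,u+w),y),\qquad|g_x|\le2 .$$
We claim that, for all integers $u$ and $k$ with $0<|k|<K$,
$$|\mathbb E_a\,g_x(u+ak)|\le8/K.\tag{4}$$

To see this, fix $y$. Both $ys$ and $w$ are uniform on intervals of at least $K^2$ integers. Their residues modulo $|k|$ are thus each within total variation $1/K$ of uniform. Couple them, independently of $a$, so that they are congruent except with probability at most $2/K$.

When they are congruent, $ys-w=mk$ with $|m|\le2W_j$. Shifting $a$ by $m$ changes its law by at most $2W_j/A_{j-1}=2/K$. The laws of $ak+ys$ and $ak+w$ are therefore within total variation $4/K$, which proves (4).

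Now expand the square using an independent copy $x'$ of $x$:
$$\mathbb E(Dq-R'q)^2=\mathbb E_{x,x'}\,\mathbb E_{a,b}\big[g_x(ax+b)\,g_{x'}(ax'+b)\big].$$
The terms with $x=x'$ contribute at most $4/K$.

Fix $x\ne x'$ and put $u=ax+b$. Given $a$, the variable $u$ is uniform on an interval of $B_{j-1}$ integers, displaced by at most $KA_{j-1}$ from a fixed interval. So $(a,u)$ is within total variation $1/K$ of a pair in which $u$ is independent of $a$. Passing to that pair changes the inner expectation by at most $8/K$. For the independent pair, (4) gives
$$\big|\mathbb E\big[g_x(u)\,g_{x'}(u+a(x'-x))\big]\big|\le16/K .$$

Thus $\mathbb E(Dq-R'q)^2\le28/K$, and $\mathbb E(Dq-R_jq)^2\le56/K+32/K^2\le72/K$. ∎

*Proof of (c).* Consider an $r$-round learner with accuracy $1/4$ on realizable data. Fix public coins for which it succeeds on $D$ with probability at least $2/3$, averaged over $(a,b)$.

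*Step 1: an ideal process.* Fix a history before round $j$ and a user. Let $L(z)$ be the likelihood of that user's earlier messages on record $z$, and let $\kappa(m\mid z)$ be the law of its next message. A silent user sends a constant.

Likelihoods factor over users. So, given $(a,b)$ and the history, the messages of round $j$ are independent, and this user's message has law
$$p_D(m)=\frac{D[L\,\kappa(m\mid\cdot)]}{DL}.$$
Define the *ideal process* by using $p_{R_j}$ in place of $p_D$ in round $j$, for every user and every $j$. In this process, the first $j$ rounds are conditionally independent of $(a,b)$ given $\theta_j$.

*Step 2: the two processes are close.* Fix a record $z_0$ and put $\rho(m)=\kappa(m\mid z_0)$. Every prefix of the transcript is $\varepsilon$-private. Hence messages with $\rho(m)=0$ never occur, and for all other messages the functions
$$g=\frac L{L(z_0)},\qquad g_m=\frac{L\,\kappa(m\mid\cdot)}{L(z_0)\,\rho(m)}$$
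take values in $[e^{-\varepsilon},e^\varepsilon]$.

We have $p_D(m)=\rho(m)\,Dg_m/Dg\ge e^{-2}\rho(m)$, and the same formula holds for $R_j$. Division is Lipschitz on $[1/e,e]^2$. Bounding KL by the $\chi^2$-divergence therefore gives
$$\mathrm{KL}(p_{R_j}\|p_D)\le C\sum_m\rho(m)\Big[\big((D-R_j)g_m\big)^2+\big((D-R_j)g\big)^2\Big].$$

In the ideal process, condition on $\theta_{j-1}$ and the history. This fixes $\rho$, $g$ and $g_m$, and leaves $(a,b)$ with its law given $\theta_{j-1}$. Apply Lemma D.1 to $(g-1)/(2\varepsilon)$ and $(g_m-1)/(2\varepsilon)$. The expected divergence is then at most $C\varepsilon^2/K$.

By the chain rule, the joint laws of $(a,b)$ and the transcript satisfy
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le C\,rn\varepsilon^2/K.\tag{5}$$

*Step 3: the learner fails in the ideal process.* In this process, the output $h$ is conditionally independent of $(a,b)$ given $\theta_r$. Let $q$ be the product of the label and the prediction of $h$. Then $R_{r+1}q=0$, so Lemma D.1 gives $\mathbb E(Dq)^2\le72/K$.

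An error of at most $1/4$ requires $Dq\ge1/2$. This has probability at most $288/K\le1/3$ in the ideal process, and at least $2/3$ in the real one. Pinsker's inequality and (5) give $n\ge cK/(r\varepsilon^2)$, which is the claim for learning.

*Step 4: release.* Suppose that $n$ users release $\mathcal H_N$ with accuracy $1/12$ in $r$ rounds. A constant number of parallel repetitions, followed by coordinatewise medians, raises the success probability to $19/20$. Lemma C.1 then gives an $r$-round learner with accuracy $1/4$ and at most $C(n+\varepsilon^{-2})$ users.

The release protocol also distinguishes two point masses separated by a halfplane, so Lemma A.1 gives $n\ge1/(18\varepsilon^2)$. The learner therefore uses at most $Cn$ users, and the bound for release follows. ∎
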